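\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
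\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Domain-Adapted Barron Representations for Elliptic PDEs on Arbitrary Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the approximation complexity of elliptic boundary value problems on arbitrary convex domains of unit scale in $\R^d$. Using neurons built from the Neumann eigenfunctions of the domain, we approximate solutions to accuracy $\eps$ in $H^1$ by two-layer networks of width $(d/\eps)^{\mathcal O(\eps^{-2})}$. No regularity or short description of the boundary is needed, and the data need not be Barron functions. On every isotropic convex domain, the exponent $\eps^{-2}$ is optimal among linear trial spaces. The main ingredient is a new heat kernel estimate: after time $\mathcal O(\log d)$, the kernel is bounded by an absolute constant outside a set of small measure. It also gives the sharp exponent for the metric entropy of Lipschitz functions under every isotropic log-concave measure. Finally, the size $d^{\mathcal O(|\log\eps|)}$ known on the hypercube is unattainable on general convex domains, even for a linear source and ReLU networks of any depth.
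\end{abstract}

\tableofcontents

\section{Introduction}

A family of PDEs is free of the \emph{curse of dimensionality (CoD)}, in the sense of~\cite{CLL21,CH25}, if at each fixed accuracy its solutions can be represented with polynomially many parameters in the dimension $d$. Results of this kind usually combine a regularity estimate with the sampling argument of Barron~\cite{Bar93}. Chen and Huang~\cite{CH25} carried this out for Dirichlet and Neumann problems on $(0,1)^d$. When the data have summable sine or cosine expansions, they obtain two-layer networks of width $d^{\mathcal O(|\log\eps|)}$.

Their argument depends on the explicit eigenfunctions of the cube. They ask for a theory on general bounded domains, and propose basing it on a Barron space defined by Laplacian eigenfunctions. Any such theory must first answer the following question.
\begin{quote}
\emph{On a high-dimensional domain with no product structure, how many degrees of freedom does a solution have at a fixed accuracy?}
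\end{quote}
On the cube one counts lattice points: there are $d^{\mathcal O(\Lambda)}$ Neumann eigenvalues below $\Lambda$. For a general domain, Weyl's asymptotic law does not apply, since $\Lambda$ is fixed while $d\to\infty$. For convex domains, even a dimension-free bound on the first nonzero eigenvalue was open until recently. This was the Kannan--Lov\'asz--Simonovits (KLS) conjecture, now a theorem~\cite{BKL26,BK26}. We show that the first eigenvalue controls the entire low spectrum once a set of small volume is discarded. In this sense no convex domain is more complex than the cube.

\subsection{Contributions}\label{sec:contrib}

Let $\Omega\subseteq\R^d$, $d\ge2$, be bounded, open and convex, with outward normal $\nu$. We consider two problems.
\begin{itemize}
\item \textbf{The Neumann Problem:}
\begin{equation}\label{eq:N}
-\nabla\cdot(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad A\nabla u\cdot\nu=0\ \text{ on }\partial\Omega.
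\end{equation}
\item \textbf{The Dirichlet Problem:}
\begin{equation}\label{eq:D}
-\nabla\cdot(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.
\end{equation}
\end{itemize}
All norms refer to the uniform probability measure $\mu$ on $\Omega$. We say that $\Omega$ has \emph{unit scale} if $\|\Cov(\mu)\|_{\op}=\mathcal O(1)$. The unit cube has unit scale, and every convex body has an affine image of unit scale and volume one.

\begin{theorem}[Main Results, Informal Version]\hfill
\begin{enumerate}[(1)]
\item On every convex domain of unit scale there is a hidden layer of $(d/\eps)^{\mathcal O(\eps^{-2})}$ domain-adapted neurons whose span approximates, to accuracy $\eps$ in $H^1$, the solutions of all uniformly elliptic problems~\eqref{eq:N} with Lipschitz $A$ and bounded $c,f$. If the neurons may also depend on the operator, then measurable $A$ and problem~\eqref{eq:D} are covered.
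\item On every isotropic convex domain, a linear space with this property has dimension at least $d^{c_0\eps^{-2}}$.
\item On some convex domains of unit scale, the Neumann solution of $-\Delta u+u=x_1$ requires $d^{c_0\eps^{-2/9}}$ ReLU units, at any depth.
\end{enumerate}
\end{theorem}

The neurons in (1) depend on the domain. We do not prove a polynomial upper bound for cosine or ReLU neurons; see Section~\ref{sec:conclusion}. The proof of (1) has three steps.
\begin{enumerate}[Step 1.]
\item Two diffusions started at independent uniform points of $\Omega$ and driven by the same noise come together in time $\mathcal O(\log d)$. Gaussian concentration in the noise and a Harnack inequality turn this averaged statement into a pointwise heat kernel bound on most of $\Omega$; see Theorem~\ref{thm:heat}.
\item Convexity gives dimension-free $H^2$ and $W^{1,4}$ estimates for the solution. The first removes high frequencies and the second removes the exceptional set. What remains has polynomial Barron norm; see Proposition~\ref{prop:barron}.
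\item We sample the neurons at the level of operators, so that one hidden layer serves all data at once.
\end{enumerate}

\begin{example}
Let $\Omega$ be any polytope with $\Cov(\mu)\le I$, with arbitrarily many facets. Let $A=a(x)I$, where $a$ is $1$-Lipschitz with values in $[1,2]$, and let $c=1$ and $|f|\le1$. For $1/d\le\eps<1/2$, a single space of dimension $d^{C/\eps^2}$ contains an $\eps$-approximation in $H^1$ of the solution of~\eqref{eq:N} for all such $a$ and $f$. The constant $C$ is absolute.
\end{example}

\subsection{Related Work}

Barron-type estimates for elliptic equations are known on $\R^d$~\cite{CLL21,CHYZ26} and on the cube~\cite{LLW21,MLLR23,CH25}. Boundaries can destroy Barron regularity~\cite{EW22}, and~\cite{Woj26} studies this effect on simple domains with flat boundary. The probabilistic construction of deep networks in~\cite{GH22} allows general convex domains, but assumes that the data and the distance to the boundary already have small networks.

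Lipschitz functions are known to have polynomial complexity at fixed accuracy on the cube~\cite{HSSV21}; for general product measures see~\cite{ZR26}. Bizeul and Klartag~\cite{BiK25} proved an entropy lower bound for every isotropic log-concave measure. Their matching upper bounds require polynomial approximation at the Gaussian rate. That rate has since been established for strongly log-concave measures~\cite{GR26}, for which E.~Milman~\cite{Mil18} had earlier compared all eigenvalues with the Gaussian ones. Uniform measures on convex bodies are not strongly log-concave, and the Gaussian rate fails for general log-concave measures, already for the two-sided exponential law. Our upper bound uses no polynomials. To our knowledge, it is the first bound polynomial in $d$ that holds on all convex bodies of unit scale.

Several ingredients are classical. The quadratic form in Lemma~\ref{lem:vector} belongs to the Witten Laplacian on one-forms; for its relation to the spectral gap see~\cite{Joh00}. The Feynman--Kac formula for the Jacobian of a stochastic flow is standard, and the Harnack inequality is due to Wang~\cite{Wan97}. Networks built from eigenfunction kernels were studied by Mhaskar~\cite{Mha10} under the name \emph{eignets}. Trial spaces obtained by applying a solution operator to a coarse space are familiar from numerical homogenization~\cite{MP14}.

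\subsection{Organization}

Section~\ref{sec:main} contains the definitions and precise statements. Section~\ref{sec:proof} carries out the three steps and then proves the lower bounds. Two technical arguments are deferred to the appendix.

\section{Domain-Adapted Barron Spaces and Main Results}\label{sec:main}

We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and $(u,v)_{H^1}=\int(uv+\nabla u\cdot\nabla v)\dd\mu$. For matrices, $|\cdot|$ is the Frobenius norm. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. A probability measure is \emph{isotropic} if it has mean zero and covariance $I$. Fix a constant $M\ge1$.

\begin{assumption}[Bounded Data]\label{A1}
The functions $A,c,f$ are measurable, $A$ is symmetric, and
\[
I\le A\le MI,\qquad 1\le c\le M,\qquad |f|\le1.
\]
\end{assumption}

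\begin{assumption}[Lipschitz Diffusion]\label{A2}
The matrix $A$ is Lipschitz, and $\sum_{i=1}^d|(\partial_iA)v|^2\le M^2|v|^2$ almost everywhere, for all $v\in\R^d$.
\end{assumption}

Assumption~\ref{A2} holds if $A=aI$ with $a$ an $M$-Lipschitz function. It also holds if $A(x)=\int B\,\varsigma(w\cdot x+b)\dd\pi(B,w,b)$, where $\varsigma$ is any $1$-Lipschitz activation and $\int\|B\|_{\op}|w|\dd\pi\le M$. Thus it includes matrix-valued Barron coefficients of both spectral and representational type.

Let $\CL_N^{-1}$ and $\CL_D^{-1}$ be the weak solution operators of~\eqref{eq:N} and~\eqref{eq:D}, and put $u_X^*=\CL_X^{-1}f$ for $X\in\{N,D\}$. Coercivity, and testing with $(\pm u_X^*-1)_+$, give
\begin{equation}\label{eq:basic}
\|\CL_X^{-1}g\|_{H^1}\le\|g\|_{(H^1)^*},\qquad \|u_X^*\|_{H^1}\le1,\qquad \|u_X^*\|_\infty\le1.
\end{equation}

\subsection{Barron Spaces on a Convex Domain}

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of the Neumann Laplacian on $\Omega$, with real orthonormal eigenfunctions $\phi_j$. The domain enters our upper bounds only through
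\[
\sigma^2\coloneqq1/\lambda_1,
\]
the best constant in the Poincar\'e inequality $\Var_\mu(g)\le\sigma^2\|\nabla g\|_2^2$. The KLS theorem~\cite{BKL26,BK26} states that every log-concave probability measure satisfies
\begin{equation}\label{eq:KLS}
\sigma^2\le C\|\Cov(\mu)\|_{\op}.
\end{equation}

For $\Lambda>0$, let $\Pi=\Pi_\Lambda$ be the orthogonal projection with kernel
\[
K_\Lambda(x,y)\coloneqq\sum_{\lambda_j\le\Lambda}\phi_j(x)\phi_j(y).
\]
It acts componentwise on vector-valued functions. We abbreviate $K_y=K_\Lambda(\cdot,y)$, so that $\|K_y\|_2^2=K_\Lambda(y,y)$. The map $\CD u\coloneqq(u,\nabla u)$ is an isometry from $H^1(\Omega)$ into $L^2(\mu;\R^{d+1})$. Hence its adjoint $\CD^*$ is a contraction and $\CD^*\CD=I$.

\begin{definition}[Domain-Adapted Neurons and Barron Norm]
The \emph{neuron} with center $y\in\Omega$ and output weight $a\in\R^{d+1}$ is
\[
\psi_{y,a}\coloneqq\CD^*(aK_y)\in H^1(\Omega).
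\]
The \emph{domain-adapted Barron norm} at level $\Lambda$ is
\[
\|u\|_{\mathcal B_\Lambda(\Omega)}\coloneqq\inf\left\{\int|a(y)|\,K_\Lambda(y,y)^{1/2}\dd\mu(y):\ u=\int\psi_{y,a(y)}\dd\mu(y)\right\}.
\]
\end{definition}

Thus $\psi_{y,a}$ is the Sobolev gradient of the functional $v\mapsto a\cdot(\Pi\CD v)(y)$. It is linear in $a$ and does not involve the coefficients of the PDE.

\subsection{Main Approximation Results}

Given $0<\eps<1/2$, set
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{16M^2},\qquad \Lambda=\eta^{-2},\qquad R=10\bigl(8d\eta^{-4}\bigr)^{20\sigma^2\Lambda},\qquad k=\lceil R^2\eta^{-5}\rceil.
\end{equation}
In particular,
\[
k\le(dM/\eps)^{C(1+\sigma^2M^4\eps^{-2})}.
\]

\begin{theorem}[Main Result 1]\label{thm:main1}
Let $\Omega$ be any bounded convex domain, and draw $y_1,\dots,y_k$ independently from $\mu$. With probability at least $1-\eps$, both of the following statements hold.
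\begin{enumerate}[(1)]
\item For all data satisfying Assumptions~\ref{A1} and~\ref{A2}, there are $a_i\in\R^{d+1}$ with $|a_i|\le\sqrt R$ such that
\[
\Bigl\|\frac1k\sum_{i=1}^k\psi_{y_i,a_i}-u_N^*\Bigr\|_{H^1}\le\eps.
\]
\item For all data satisfying Assumption~\ref{A1} and each $X\in\{N,D\}$, there are $a_i,a_i'\in\R$ such that
\[
\Bigl\|\frac1k\sum_{i=1}^ka_iK_{y_i}-u_X^*\Bigr\|_2\le\eps,\qquad
\Bigl\|\frac1k\sum_{i=1}^ka_i'\,\CL_X^{-1}K_{y_i}-u_X^*\Bigr\|_{H^1}\le\eps.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The networks in (1) lie in a linear space of dimension at most $(d+1)k$ that is independent of $A,c,f$. By C\'ea's lemma, the Ritz approximation in this space has error at most $\sqrt M\eps$. The proof of Theorem~\ref{thm:main1} does not use~\eqref{eq:KLS}, which is needed only to conclude that $\sigma=\mathcal O(1)$ on every domain of unit scale.
\end{remark}

The exponent $\eps^{-2}$ cannot be lowered on any isotropic domain, even when the source is a single cosine neuron.

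\begin{theorem}[Main Result 2]\label{thm:main2}
Let $\Omega$ be convex with $\mu$ isotropic, and let $d^{-1/20}\le\eps\le c_0$. Suppose that a linear space $\mathcal V\subseteq H^1(\Omega)$ contains an $\eps$-approximation in $H^1$ of the Neumann solution of $-\Delta u+u=\cos(\xi\cdot x+b)$, for every $\xi\in\R^d$ and $b\in\R$. Then
\[
\dim\mathcal V\ge d^{c_0/\eps^2}.
\]
\end{theorem}

One might hope to recover the exponent $|\log\eps|$ of~\cite{CH25} by fixing a Barron source and adapting all the weights to it. This is not possible either.

\begin{theorem}[Main Result 3]\label{thm:main3}
Let $d^{-1/20}\le\eps\le c_0$. There is a bounded convex domain $\Omega\subseteq\R^d$ with $\Cov(\mu)\le4I$, on which $|x_1|\le1$, with the following property. Every feedforward ReLU network that approximates the Neumann solution of $-\Delta u+u=x_1$ to accuracy $\eps$ in $H^1$ has at least $d^{c_0\eps^{-2/9}}$ units. The depth and the weights are unrestricted.
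\end{theorem}

The method also applies outside PDEs. Let $\mathcal H_\mu(\eps)$ be the logarithm of the largest cardinality of an $\eps$-separated subset, in $L^2(\mu)$, of the $1$-Lipschitz functions $g$ with $\|g\|_2\le1$.

\begin{corollary}[Entropy of Lipschitz Functions]\label{cor:entropy}
For every isotropic log-concave probability measure $\mu$ on $\R^d$ and every $0<\eps<1/2$,
\[
\mathcal H_\mu(\eps)\le(d/\eps)^{C/\eps^2}.
\]
\end{corollary}

Bizeul and Klartag~\cite[Theorem~1.5]{BiK25} proved that $\mathcal H_\mu(\eps)\ge c_0\binom{d}{\lfloor c_0/\eps\rfloor^2}$ for $d^{-c_0}<\eps<1$. Therefore $\mathcal H_\mu(\eps)=d^{\Theta(\eps^{-2})}$ for $d^{-c_0}<\eps<c_0$, for every isotropic log-concave measure.

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Step 1: Heat Kernel Estimates}

In this subsection, $\mu$ is any log-concave probability measure with a density on $\R^d$, and $\sigma^2$ is its Poincar\'e constant. Let $P_t$ be the semigroup associated with the closure of the form $\int|\nabla g|^2\dd\mu$ on $C_c^\infty(\R^d)$. For the uniform measure on a convex domain, this is the Neumann heat semigroup.

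\begin{theorem}\label{thm:heat}
Let $0<\delta<1$ and $T=10\sigma^2\log(8d/\delta)$. There is a Borel set $G$ with $\mu(G)\ge1-\delta$ such that
\begin{equation}\label{eq:heat}
\|\one_GP_Tg\|_\infty\le\sqrt{10}\,\|g\|_2\qquad\text{for all }g\in L^2(\mu).
\end{equation}
\end{theorem}

We first assume that $\mu=e^{-V}\dd x$ is \emph{regular}, meaning that $V$ is smooth and convex and its Hessian $\sH=\nabla^2V$ is bounded. The generator of $P_t$ is then $L=\Delta-\nabla V\cdot\nabla$. Appendix~\ref{app:limit} removes this assumption.

\subsubsection{Coalescence}

The first lemma is a Poincar\'e inequality for vector fields that requires no condition on the mean.

\begin{lemma}\label{lem:vector}
For every $F\in H^1(\mu;\R^d)$,
\[
\|F\|_2^2\le2\sigma^2\mathcal Q(F),\qquad \mathcal Q(F)\coloneqq\int\bigl(|\nabla F|^2+F\cdot\sH F\bigr)\dd\mu.
\]
\end{lemma}

\begin{proof}
By density, assume that $F$ is smooth with compact support. Put $\nabla^*F=-\nabla\cdot F+\nabla V\cdot F$. Two integrations by parts give Bochner's identity
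\[
\|\nabla^*F\|_2^2=\int\Bigl(\sum_{i,j}\partial_iF_j\,\partial_jF_i+F\cdot\sH F\Bigr)\dd\mu\le\mathcal Q(F).
\]
Let $\bar F$ and $\bar x$ be the means of $F$ and $x$. For every unit vector $e$,
\[
\bar F\cdot e=\langle\nabla^*F,\ e\cdot(x-\bar x)\rangle\le\sigma\mathcal Q(F)^{1/2}.
\]
Thus $|\bar F|^2\le\sigma^2\mathcal Q(F)$. Since $\sH\ge0$, the Poincar\'e inequality also gives $\|F-\bar F\|_2^2\le\sigma^2\mathcal Q(F)$. Add the two bounds.
\end{proof}

Let $B_t$ be a standard Brownian motion. Using the same $B$ for all starting points, define
\[
X_t(x)=x-\int_0^t\nabla V(X_s(x))\dd s+\sqrt2B_t.
\]
Then $P_tg(x)=\E g(X_t(x))$, and $\mu$ is invariant. For each Brownian path, the map $x\mapsto X_t(x)$ is $C^1$, and it is $1$-Lipschitz because $V$ is convex.

\begin{lemma}\label{lem:coalesce}
Let $Y,Y'\sim\mu$ be independent of each other and of $B$. Then
\[
\E|X_t(Y)-X_t(Y')|^2\le2\sigma^2d\,e^{-t/(2\sigma^2)}.
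\]
\end{lemma}

\begin{proof}
Fix $x$, and let $J_{s,t}$ solve $\partial_tJ_{s,t}=-\sH(X_t(x))J_{s,t}$ with $J_{s,s}=I$. Then $J_{0,t}$ is the Jacobian of $X_t$ at $x$, and $\partial_sJ_{s,t}=J_{s,t}\sH(X_s(x))$. Integrating $\partial_s(J_{s,t}^\top J_{s,t})$ gives
\[
J_{0,t}^\top J_{0,t}=I-\int_0^t\Bigl(\sH(X_s)J_{s,t}^\top J_{s,t}+J_{s,t}^\top J_{s,t}\sH(X_s)\Bigr)\dd s.
\]
By the Markov property, the bounded matrix field $\Xi_t(x)=\E[J_{0,t}^\top J_{0,t}]$ satisfies
\[
\Xi_t=I-\int_0^tP_s\bigl(\sH\,\Xi_{t-s}+\Xi_{t-s}\sH\bigr)\dd s.
\]
This is Duhamel's formula for the operator $\mathcal A\Xi=-L\Xi+\sH\Xi+\Xi\sH$, a bounded self-adjoint perturbation of $-L$ on $L^2(\mu;\R^{d\times d})$. Hence $\Xi_t=e^{-t\mathcal A}I$.

Right multiplication by $\sH$ is a nonnegative operator. Applying Lemma~\ref{lem:vector} to each column therefore shows that $\mathcal A\ge1/(2\sigma^2)$. Consequently,
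\[
\int\E|J_{0,t}|^2\dd\mu=\langle I,e^{-t\mathcal A}I\rangle\le d\,e^{-t/(2\sigma^2)}.
\]
Now fix the Brownian path and apply the Poincar\'e inequality to each coordinate of $x\mapsto X_t(x)$. This bounds the conditional expectation of $|X_t(Y)-X_t(Y')|^2$ by $2\sigma^2\int|J_{0,t}|^2\dd\mu$. Averaging over the path finishes the proof.
\end{proof}

\subsubsection{From Coalescence to a Pointwise Bound}

Lemma~\ref{lem:coalesce} decays only at the rate of the first eigenvalue. Its right-hand side is much larger than $e^{-\Lambda t}$, so it does not directly control the modes at level $\Lambda$. The next lemma converts it into a pointwise bound with no additive error.

\begin{lemma}\label{lem:pointwise}
For every $t>0$ there is a closed set $G_t$ with
\begin{equation}\label{eq:bad}
\mu(G_t^c)\le16\,d\,\sigma^2t^{-1}e^{-t/(2\sigma^2)},
\end{equation}
such that $|P_{5t}g(x)|\le\sqrt{10}\,\|g\|_2$ for all $x\in G_t$ and all bounded continuous $g$.
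\end{lemma}

\begin{proof}
Let $G_t=\{x:\E|X_t(x)-X_t(Y')|^2\le t/8\}$. Then~\eqref{eq:bad} follows from Lemma~\ref{lem:coalesce} and Markov's inequality.

Fix $x\in G_t$ and $g$ with $\|g\|_2=1$. The closed set $E=\{P_{4t}(g^2)\le4\}$ has $\mu(E)\ge3/4$. Since $X_t(Y')\sim\mu$, this point lies in $E$ with probability at least $3/4$. By the definition of $G_t$, it is within distance $\sqrt{t/2}$ of $X_t(x)$ with probability at least $3/4$. Thus $\rho\coloneqq\dist(X_t(x),E)$ satisfies
\[
\PP\bigl(\rho\le\sqrt{t/2}\bigr)\ge1/2.
\]

Replace $B$ by $B+h$, where $h(0)=0$ and $\dot h\in L^2(0,t)$. Since $\nabla V$ is monotone, $X_t(x)$ moves by at most $\sqrt2\int_0^t|\dot h|\le\sqrt{2t}\,\|\dot h\|_{L^2(0,t)}$. So $\rho$ is $\sqrt{2t}$-Lipschitz in the Cameron--Martin norm. Borell's isoperimetric inequality~\cite{Bor75} gives
\[
\PP\bigl(\rho>\sqrt{t/2}+\sqrt{2t}\,s\bigr)\le\PP(Z>s)\qquad(s\ge0),
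\]
where $Z$ is a standard normal variable. In particular, $\rho^2$ is stochastically dominated by $t+4tZ^2$.

For convex $V$, Wang's Harnack inequality~\cite{Wan97} states that
\[
|P_\tau g(y)|^2\le P_\tau(g^2)(z)\,e^{|y-z|^2/(2\tau)}\qquad\text{for all }y,z\in\R^d,\ \tau>0.
\]
Take $\tau=4t$, $y=X_t(x)$, and $z$ a nearest point of $E$. We obtain
\[
|P_{5t}g(x)|\le\E|P_{4t}g(X_t(x))|\le2\,\E e^{\rho^2/(16t)}\le2e^{1/16}\,\E e^{Z^2/4}=2\sqrt2\,e^{1/16}<\sqrt{10}.\qedhere
\]
\end{proof}

For $t=2\sigma^2\log(8d/\delta)$, the right-hand side of~\eqref{eq:bad} is less than $\delta$. This proves Theorem~\ref{thm:heat} for regular measures, and Appendix~\ref{app:limit} completes the proof.

\begin{corollary}[Local Weyl Bound]\label{cor:weyl}
Let $\Omega$ be a bounded convex domain and $0<\delta<1$. There is a set $G\subseteq\Omega$ with $\mu(G)\ge1-\delta$ such that
\[
K_\Lambda(y,y)\le10\,(8d/\delta)^{20\sigma^2\Lambda}\qquad\text{for all }y\in G\text{ and all }\Lambda>0.
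\]
\end{corollary}

\begin{proof}
Apply~\eqref{eq:heat} to all finite combinations of the $\phi_j$ with rational coefficients, and remove a null set from $G$. By duality, $\sum_je^{-2T\lambda_j}\phi_j(y)^2\le10$ on $G$. Hence $K_\Lambda(y,y)\le10e^{2T\Lambda}$.
\end{proof}

\begin{remark}
The exceptional set is necessary. Take a cone of height $d$ over a unit cube, and let $z$ be the height measured from the apex. This domain has unit scale. The function $(d/2-z)_+$ has Rayleigh quotient $\mathcal O(1)$ and is supported on a set of measure $2^{-d}$. So for some $\Lambda=\mathcal O(1)$, the integral of $K_\Lambda(y,y)$ over that set is at least $1/2$, and $\sup_yK_\Lambda(y,y)\ge2^{d-1}$.
\end{remark}

\subsection{Step 2: Barron Norm Estimates}

We return to a convex domain and the parameters~\eqref{eq:param}. Apply Corollary~\ref{cor:weyl} with $\delta=\eta^4$. Then
\begin{equation}\label{eq:good}
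\mu(G^c)\le\eta^4,\qquad K_\Lambda(y,y)\le R\quad\text{for }y\in G.
\end{equation}
For any scalar or vector-valued function $F$, the spectral theorem and H\"older's inequality give
\begin{equation}\label{eq:cut}
\|F-\Pi F\|_2\le\eta\|\nabla F\|_2,\qquad \|\one_{G^c}F\|_2\le\eta\|F\|_4.
\end{equation}
The following lemma, proved in Appendix~\ref{app:reg}, controls both right-hand sides when $F=\CD u_N^*$.

\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{A1} and~\ref{A2}, we have $\|\nabla\CD u_N^*\|_2\le4M^2$ and $\|\CD u_N^*\|_4\le4M^2$.
\end{lemma}

\begin{proposition}\label{prop:barron}
Under Assumptions~\ref{A1} and~\ref{A2}, the function $\widetilde u=\CD^*\Pi\one_G\Pi\CD u_N^*$ satisfies
\[
\|\widetilde u-u_N^*\|_{H^1}\le12M^2\eta,\qquad \|\widetilde u\|_{\mathcal B_\Lambda(\Omega)}\le\sqrt R.
\]
\end{proposition}

\begin{proof}
For every $F$,
\[
F-\Pi\one_G\Pi F=(F-\Pi F)+\Pi\one_{G^c}F+\Pi\one_G(F-\Pi F).
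\]
By~\eqref{eq:cut}, it follows that
\begin{equation}\label{eq:S}
\|F-\Pi\one_G\Pi F\|_2\le2\eta\|\nabla F\|_2+\eta\|F\|_4.
\end{equation}
Take $F=\CD u_N^*$, use Lemma~\ref{lem:reg}, and apply the contraction $\CD^*$. This proves the first bound. For the second, note that $\widetilde u=\int\psi_{y,a(y)}\dd\mu(y)$ with $a=\one_G\Pi F$. This weight is supported on $G$, and $\|a\|_2\le1$ by~\eqref{eq:basic}.
\end{proof}

\subsection{Step 3: Network Approximation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main1}}]
Define operators on $L^2(\mu)$ by
\[
S=\Pi\one_G\Pi=\int_GK_y\otimes K_y\dd\mu(y),\qquad S_k=\frac1k\sum_{i=1}^k\one_G(y_i)\,K_{y_i}\otimes K_{y_i}.
\]
The summands are independent with mean $S$. By~\eqref{eq:good}, each has Hilbert--Schmidt norm at most $R$. Hence $\E\|S-S_k\|_{\HS}^2\le R^2/k\le\eta^5$. With probability at least $1-\eta\ge1-\eps$, we therefore have
\begin{equation}\label{eq:sample}
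\|S-S_k\|_{\op}\le\eta^2.
\end{equation}
This event does not involve the data. The bound persists when the operators act componentwise on vector-valued functions.

\medskip\noindent(1).
Put $a_i=\one_G(y_i)(\Pi\CD u_N^*)(y_i)$. Then $|a_i|\le\sqrt R$ by the Cauchy--Schwarz inequality, and
\[
\frac1k\sum_{i=1}^k\psi_{y_i,a_i}=\CD^*S_k\CD u_N^*.
\]
By Proposition~\ref{prop:barron} and~\eqref{eq:sample}, the error is at most $12M^2\eta+\eta^2\le\eps$.

\medskip\noindent(2).
By~\eqref{eq:basic}, \eqref{eq:S} and~\eqref{eq:sample}, we have $\|u_X^*-S_ku_X^*\|_2\le4\eta\le\eps$. This is the first assertion.

For the second, let $\mathcal W=\operatorname{span}\{K_{y_i}\}$, and let $\Theta$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal W^\perp$. Since $\Theta S_k=0$,
\[
\|\Theta\Pi\one_G\|_{\op}^2=\|\Theta(S-S_k)\Theta\|_{\op}\le\eta^2.
\]
So some $g\in\mathcal W$ satisfies $\|\Pi\one_Gf-g\|_2\le\eta$. By~\eqref{eq:cut} and duality, $\|f-\Pi f\|_{(H^1)^*}\le\eta$ and $\|\Pi\one_{G^c}f\|_2\le\eta$. Thus $\|f-g\|_{(H^1)^*}\le3\eta$, and~\eqref{eq:basic} gives $\|u_X^*-\CL_X^{-1}g\|_{H^1}\le\eps$.
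\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:entropy}}]
Here $\sigma\le C$ by~\eqref{eq:KLS}. Let $\eta=c_0\eps$, and define $\Lambda$ and $R$ from $\eta$ as in~\eqref{eq:param}. Take $G$ from Theorem~\ref{thm:heat} with $\delta=\eta^4$, and let $\Pi$ be the spectral projection of the Dirichlet form onto $[0,\Lambda]$.

Testing~\eqref{eq:heat} on an orthonormal basis, as in Corollary~\ref{cor:weyl}, gives $\|\one_GP_T\|_{\HS}^2\le10$. Hence $\|\one_G\Pi\|_{\HS}^2\le10e^{2T\Lambda}=R$. So $\one_G\Pi$ is within $\eta$, in operator norm, of an operator of rank at most $R\eta^{-2}$.

If $g$ is $1$-Lipschitz and $\|g\|_2\le1$, the Poincar\'e inequality for $g^2$ gives $\|g\|_4^4\le1+4\sigma^2$. By~\eqref{eq:cut}, $\|g-\one_G\Pi g\|_2\le C\eta$. All such $g$ therefore lie within $C\eta$ of the unit ball of one subspace of dimension at most $R\eta^{-2}$. A volumetric covering of this ball gives $\mathcal H_\mu(\eps)\le R\eta^{-2}\log(3/\eta)$, provided $c_0$ is small enough.
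\end{proof}

\subsection{Lower Bounds}

Both lower bounds use the following decomposition of a Gaussian kernel.

\begin{lemma}\label{lem:kernel}
Let $\omega$ be an isotropic log-concave probability measure on $\R^m$, and let $C\le r\le m^{1/10}$. The operator $\Gamma$ on $L^2(\omega)$ with kernel $e^{-r|x-y|^2/(2m)}$ is a sum of two nonnegative operators $\Gamma'$ and $\Gamma''$ with
\[
\|\Gamma'\|_{\op}\le m^{-r/20},\qquad \tr\Gamma''\le r^{-2}.
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\sum_{j\ge0}\Gamma_j$, where $\Gamma_j$ has the positive semidefinite kernel
\[
e^{-r(|x|^2+|y|^2)/(2m)}\,\frac{(r\,x\cdot y/m)^j}{j!}.
\]
Let $\Gamma'$ be the sum over $r/4\le j\le4r$, and let $Y,Y'\sim\omega$ be independent. Then $\tr\Gamma''$ is the probability that a Poisson variable with conditional mean $r|Y|^2/m$ falls outside $[r/4,4r]$. By~\eqref{eq:KLS}, $\Var(|Y|^2)\le Cm$. So $|Y|^2/m\in[1/2,2]$ except with probability $C/m$. The Chernoff bound gives $\tr\Gamma''\le C/m+2e^{-c_0r}\le r^{-2}$.

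Under a log-concave measure, the $L^p$ norm of a seminorm is at most $Cp$ times its $L^2$ norm (Borell's lemma). Using this twice gives $\|Y\cdot Y'\|_{L^p}\le Cp^2\sqrt m$. For $1\le j\le4r$, and since $m\ge r^{10}$ is large, it follows that
\[
\|\Gamma_j\|_{\HS}\le\frac{r^j}{j!}\Bigl(\frac{Cr^2}{\sqrt m}\Bigr)^j\le\frac{r^j}{j!}\,m^{-j/4}.
\]
Hence $\|\Gamma'\|_{\op}\le e^rm^{-r/16}\le m^{-r/20}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main2}}]
We may assume that $n=\dim\mathcal V$ is finite. Apply Lemma~\ref{lem:kernel} with $\omega=\mu$, $m=d$ and $r=1/(16\eps^2)$. Let $f=\cos(\xi\cdot x+b)$, where $\xi\sim N(0,\frac rdI)$ and $b$ is independent and uniform on $[0,2\pi]$. The covariance operator of $f$ is $\Gamma/2$, and
\[
\E\|f\|_2^2=\tfrac12,\qquad \E\|f\|_{H^1}^2=\tfrac12(1+r)\le r.
\]

Let $u$ be the corresponding solution and $u_{\mathcal V}$ its $H^1$-orthogonal projection onto $\mathcal V$. Choose an $H^1$-orthonormal basis $v_1,\dots,v_n$ of $\mathcal V$. Then $(u,v_i)_{H^1}=\langle f,v_i\rangle$. Moreover, $\sum_i\langle g,v_i\rangle^2\le\|g\|_{(H^1)^*}^2\le\|g\|_2^2$ for all $g$, so $\sum_iv_i\otimes v_i\le I$ on $L^2(\mu)$. Therefore
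\[
\E\|u_{\mathcal V}\|_{H^1}^2\le\sum_{i=1}^n\langle\Gamma v_i,v_i\rangle\le n\,d^{-r/20}+r^{-2}.
\]
On the other hand, $\|f\|_2^2=(u,f)_{H^1}\le(\|u_{\mathcal V}\|_{H^1}+\eps)\|f\|_{H^1}$. Taking expectations gives
\[
\tfrac12\le\sqrt r\,\bigl(n\,d^{-r/20}+r^{-2}\bigr)^{1/2}+\tfrac14.
\]
Since $r$ is large, $n\ge d^{r/20}/(32r)\ge d^{r/40}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main3}}]
We encode a random function in the thickness of a thin convex domain, and show that any approximate solution reveals it.

Write points of $\R^d$ as $(z,x)\in\R\times\R^m$, where $m=d-1$ and $z$ is the first coordinate. Let $\omega$ be the uniform probability measure on $Q=(-\sqrt3,\sqrt3)^m$; it is isotropic. Fix a small absolute constant $\theta>0$, and let $C_\theta$ denote constants depending only on $\theta$. Let $C\le r\le m^{1/10}$; its value is chosen at the end.

\medskip\noindent\textbf{The domain.}
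Let $q_0$ be the smooth centered Gaussian field on $\R^m$ with covariance $e^{-|y-y'|^2/2}$, and put $q(x)=q_0(\sqrt{r/m}\,x)$. The covariance operator of $q$ on $L^2(\omega)$ is $\Gamma$.

For $j=1,2$, consider the process $\partial_v^jq_0(y)$ indexed by $|y|\le\sqrt{3r}$ and $|v|=1$. The spectral measure of $q_0$ is standard Gaussian, so the increments of this process have standard deviation at most $C(|y-y'|+|v-v'|)$. The Sudakov--Fernique comparison with a linear Gaussian process gives $\E\sup|\partial_v^jq_0(y)|\le C\sqrt{rm}$. Hence, on an event $\mathcal E$ of probability at least $1-2\theta$,
\[
\sup_Q|\nabla q|\le C_\theta r,\qquad \sup_Q\|\nabla^2q\|_{\op}\le\beta\coloneqq C_\theta r^{3/2}m^{-1/2},\qquad \|q\|_{L^2(\omega)}^2\le1/\theta.
\]

Put $p(x)=\frac\beta2(|x|^2-m)$. Both $\|p\|_{L^2(\omega)}$ and $\sup_Q|\nabla p|$ are at most $C_\theta r^{3/2}$. Take $\ell=C_\theta r^{3/2}$ with a sufficiently large constant. Then, on $\mathcal E$, the function
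\[
\zeta=\min\bigl\{2,\ \tfrac32+(q-p)/\ell\bigr\}
\]
is concave and $1$-Lipschitz on $Q$, and the set $Q'=\{x\in Q:|q|+|p|<\ell/2\}$ has $\omega(Q')\ge1-\theta$. On $Q'$ we have $1<\zeta<2$. Set $h=\theta^2/\ell$ and
\[
\Omega_q=\{(z,x):x\in Q,\ |z|<h\zeta(x)\}.
\]
This domain is convex and fills at least a quarter of the box $(-2h,2h)\times Q$. So its covariance is at most $4I$, and $|z|\le1$ on it.

\medskip\noindent\textbf{The solution.}
Let $u$ be the Neumann solution of $-\Delta u+u=z$ on $\Omega_q$, and put $w=\frac12h^2\zeta^2z-\frac16z^3$. Then $-\partial_z^2w=z$, and $\partial_zw=0$ at $z=\pm h\zeta$. Integration by parts in $z$ gives
\[
(w-u,v)_{H^1}=\int(\nabla_xw\cdot\nabla_xv+wv)\dd\mu\qquad\text{for all }v\in H^1(\Omega_q).
\]
Since $|w|+|\nabla_xw|\le Ch^3$, we get $\|w-u\|_{H^1}\le Ch^3$.

Suppose that a network $N$ satisfies $\|N-u\|_{H^1}\le h^3$. Define
\[
\widetilde N(x)=2h^{-3}\bigl(N(h,x)-N(0,x)\bigr)+\tfrac13,\qquad s_N=\sgn(\widetilde N-\tau),\qquad \tau=\bigl(\tfrac32-p/\ell\bigr)^2,
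\]
with the convention $\sgn0=1$. The function $\tau$ does not depend on $q$. On $Q'$ we have $\widetilde N-\zeta^2=2h^{-3}\int_0^h\partial_z(N-w)\dd z$. Using the Cauchy--Schwarz inequality and $|\Omega_q|\le4h|Q|$, we find
\[
\int_{Q'}|\widetilde N-\zeta^2|^2\dd\omega\le16h^{-4}\|N-w\|_{H^1}^2\le Ch^2.
\]
On $Q'$, the difference $\zeta^2-\tau$ has the sign of $q$ and modulus at least $|q|/\ell$. By Markov's inequality,
\begin{equation}\label{eq:sign}
\omega(s_N\ne\sgn q)\le\theta+\omega(|q|\le\theta)+C\theta^2.
\end{equation}

\medskip\noindent\textbf{Counting.}
Suppose that for every $q$ in $\mathcal E$ there is such a network with at most $n$ units. Let $\mathcal S$ be the class of all functions $s_N$ arising from networks with at most $n$ units, and put $e(q)=\inf_{s\in\mathcal S}\omega(s\ne\sgn q)$. Each $q(x)$ is standard normal, so~\eqref{eq:sign} gives $\E e(q)\le C\theta$. In the rest of the proof, norms and inner products refer to $\omega$. For $\theta$ small,
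\begin{equation}\label{eq:lower}
\E\sup_{s\in\mathcal S}\langle q,s\rangle\ge\E\bigl(\|q\|_1-2\|q\|_2\sqrt{e(q)}\bigr)\ge\sqrt{2/\pi}-C\sqrt\theta\ge\tfrac12.
\end{equation}

Every network with at most $n$ units is an instance of one architecture, in which each unit receives the inputs and all earlier units. This architecture has $W\le(n+d+1)^2$ parameters. The value $s_N(x)$ is computed from $(x,\tau(x))$ by $\mathcal O(W)$ arithmetic operations and comparisons. A class with $W$ real parameters computed by $t$ such operations has VC dimension $\mathcal O(Wt)$~\cite{GJ95}. So $\mathcal S$ has VC dimension at most $CW^2$. By~\cite{Hau95}, it has a $\theta$-net in $L^2(\omega)$ of cardinality at most $\exp(C_\theta W^2)$.

By Lemma~\ref{lem:kernel}, $q$ has the law of $q'+q''$, where the summands are independent centered Gaussians with covariances $\Gamma'$ and $\Gamma''$. The maximal inequality for finitely many Gaussian variables gives
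\[
\E\sup_{s\in\mathcal S}\langle q,s\rangle\le\theta\,\E\|q\|_2+\E\|q''\|_2+C_\theta W\|\Gamma'\|_{\op}^{1/2}\le\theta+r^{-1}+C_\theta Wm^{-r/40}.
\]
Comparing with~\eqref{eq:lower} gives $W\ge m^{r/40}/C_\theta$. Hence $n\ge d^{c_0r}$ once $r$ is large.

Finally, choose $r$ so that $h^3=\eps$. Then $r$ is a fixed multiple of $\eps^{-2/9}$, and it lies in the required range when $d^{-1/20}\le\eps\le c_0$. So some domain $\Omega_q$ has the stated property.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

At fixed accuracy, the solutions of elliptic problems have polynomially many degrees of freedom on every convex domain of unit scale. On isotropic domains the exponent is of order $\eps^{-2}$, whatever the shape. This gives a domain-adapted Barron theory of the kind proposed in~\cite{CH25}, with convexity replacing the explicit Fourier basis. The logarithmic exponent known on the cube does not survive, for ReLU networks of any depth.

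Our upper bounds concern representation only. The neurons are defined through the Neumann spectrum of $\Omega$, and we make no claim about the cost of evaluating them. The main question left open is whether cosine or ReLU networks of size $d^{C(\eps)}$ suffice on every convex domain of unit scale. Theorem~\ref{thm:main1} shows that the size of the solution set on a given domain is no obstruction. Theorem~\ref{thm:main3} shows that, for ReLU networks, $C(\eps)$ must grow at least like a power of $1/\eps$.

\appendix
\section{Omitted Proofs in Section~\ref{sec:proof}}

\subsection{Completion of the Proof of Theorem~\ref{thm:heat}}\label{app:limit}

Let $\mu_n=e^{-V_n}\dd x$ be the convolution of $\mu$ with $N(0,I/n)$. By Pr\'ekopa's theorem and direct differentiation, $0\le\nabla^2V_n\le nI$, so $\mu_n$ is regular. Its Poincar\'e constant is at most $\sigma^2+1/n$, and $\mu_n\to\mu$ in total variation. Let $P^n_s$ be its semigroup.

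Fix a bounded Lipschitz function $g$. We claim that $P_T^ng$ converges, at every point of the support of $\mu$, to a version of $P_Tg$. The functions $u_n(s)=P_s^ng$ are uniformly bounded and uniformly Lipschitz in $x$, because the flows are contractions. For $\varphi\in C_c^\infty(\R^d)$ they satisfy
\[
\int u_n(s)\varphi\dd\mu_n=\int g\varphi\dd\mu_n-\int_0^s\!\!\int\nabla u_n\cdot\nabla\varphi\dd\mu_n\dd s'.
\]
Any weak-$*$ limit point of $(u_n)$ in $L^\infty([0,T]\times\R^d)$ is bounded, is Lipschitz in $x$, and satisfies the same identity with $\mu$ in place of $\mu_n$. By uniqueness of variational solutions, it equals $P_sg$. The identity at $s=T$ then gives $\int u_n(T)\varphi\dd\mu\to\int(P_Tg)\varphi\dd\mu$. Equicontinuity proves the claim.

Apply Lemma~\ref{lem:pointwise} to $\mu_n$ with $t=T/5$, and call the resulting set $G^n$. By~\eqref{eq:bad} and convergence in total variation, $\limsup_n\mu(G^n)\ge1-\delta$. Let $G$ consist of the points in the support of $\mu$ that lie in infinitely many $G^n$. Then $\mu(G)\ge1-\delta$. For $x\in G$, pass to the limit along a subsequence in
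\[
|P_T^ng(x)|\le\sqrt{10}\,\|g\|_{L^2(\mu_n)}.
\]
This proves~\eqref{eq:heat} for bounded Lipschitz $g$. Such functions are dense in $L^2(\mu)$, so it holds in general.\qed

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

The Hessian estimate follows the classical argument for convex domains~\cite[Chapter~3]{Gri85}; we check that its constants do not depend on $d$. Assume first that the domain and the data are smooth. Write $u=u_N^*$, $U=\nabla^2u$ and $F=A\nabla u$. By~\eqref{eq:basic}, $|\nabla\cdot F|=|cu-f|\le2M$.

Since $F$ is tangent to $\partial\Omega$, the divergence theorem and convexity give
\[
\int_\Omega\Bigl((\nabla\cdot F)^2-\sum_{i,j}\partial_iF_j\,\partial_jF_i\Bigr)\dd x=\int_{\partial\Omega}\bigl((F\cdot\nabla)\nu\bigr)\cdot F\ge0.
\]
We have $(\partial_iF_j)_{ij}=UA+E$, where $E_{ij}=((\partial_iA)\nabla u)_j$. Assumption~\ref{A2} gives $|E|\le M|\nabla u|$. Also, $\tr(UAUA)=|A^{1/2}UA^{1/2}|^2\ge|U|^2$. Hence
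\[
\sum_{i,j}\partial_iF_j\,\partial_jF_i\ge|U|^2-2M|U||E|-|E|^2\ge\tfrac12|U|^2-3M^4|\nabla u|^2.
\]
It follows that $\|U\|_2^2\le8M^2+6M^4\le14M^4$. Thus $\|\nabla\CD u\|_2^2\le1+14M^4\le16M^4$.

For the second estimate, integrate by parts and use $|u|\le1$:
\begin{align*}
\|\nabla u\|_4^4&\le\int|\nabla u|^2F\cdot\nabla u\dd\mu=-\int u\bigl(|\nabla u|^2\,\nabla\cdot F+2F\cdot U\nabla u\bigr)\dd\mu\\
&\le\bigl(2M+2M\|U\|_2\bigr)\|\nabla u\|_4^2.
\end{align*}
So $\|\nabla u\|_4^2\le10M^3$, and $\|\CD u\|_4^2\le1+10M^3\le16M^4$.

In general, exhaust $\Omega$ by smooth convex domains $\Omega_n\Subset\Omega$ and mollify the data on $\Omega_n$. Mollification preserves both assumptions. The corresponding solutions $u_n$ satisfy the bounds above. Along a subsequence, the zero extensions of $u_n$, $\nabla u_n$ and $\nabla^2u_n$ converge weakly to a function $u\in H^2(\Omega)$ and its derivatives, and the bounds pass to the limit. The mollified data converge boundedly almost everywhere, so the weak formulation also passes to the limit for each test function in $H^1(\Omega)$. By uniqueness, $u=u_N^*$.\qed

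\end{document}
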